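\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{The possible rates of normal approximation for the empirical correlation of two independent Gaussian autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which rates of convergence to the normal law are possible for the empirical correlation of two independent stable autoregressive processes with fixed coefficients and Gaussian increments. For $n$ data points, the error of the best normal approximation has exact order $n^{-k}$ for a positive integer $k$, in Kolmogorov distance, Wasserstein distance and total variation. The integer $k$ is bounded in terms of the order of the processes. For AR(1) processes with coefficients $\alpha$ and $\beta$, it equals $2$ if $\alpha\beta=\sqrt3-2$ and $1$ otherwise. Our main result is that every positive integer occurs: for each $k$ we construct two stationary autoregressive processes, not required to have the same coefficients, for which the error has exact order $n^{-k}$, even under the usual scaling by the asymptotic variance.
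\end{abstract}

\textbf{MSC 2020 Codes} Primary: 60F05, 60G15. Secondary: 62M10, 47B35.

\medskip
\textbf{Keywords}: Autoregressive processes; Berry--Esseen bounds; empirical correlation; lower bounds; Toeplitz matrices.

\section{Introduction.}

Yule \cite{Yule} observed that two unrelated time series may have a large empirical correlation. For independent random walks the correlation has a nondegenerate limit, whose variance was found in \cite{ESW}. For independent stable autoregressive processes it is instead asymptotically normal, with a variance that goes back to Bartlett \cite{Bartlett}. Ernst and Huang \cite{EH} quantified this convergence for two Gaussian AR(1) processes with a common coefficient. They bounded the error by a multiple of $n^{-1/2}$ in Wasserstein distance and of $n^{-1/2}\sqrt{\ln n}$ in Kolmogorov distance. We ask how far bounds of this kind can be improved, in their model and for autoregressive processes in general.

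Consider
\begin{equation}\label{eq:model}
X_t=\sum_{i=1}^p\alpha_iX_{t-i}+\xi_t,\qquad Y_t=\sum_{i=1}^p\beta_iY_{t-i}+\eta_t,
\end{equation}
where all the $\xi_t$ and $\eta_t$ are independent standard normal variables, and where $1-\sum\alpha_iz^i$ and $1-\sum\beta_iz^i$ have no zeros in $|z|\le1$. Each process is either stationary or, as in \cite{EH}, equal to zero for $t\le0$. We call $(X,Y)$ an \emph{AR($p$) pair}. With $\bar X$ and $\bar Y$ denoting the means of the first $n$ observations, the empirical correlation is
\[
\theta_n:=\frac{\sum_{t=1}^n(X_t-\bar X)(Y_t-\bar Y)}{\sqrt{\sum_{t=1}^n(X_t-\bar X)^2}\sqrt{\sum_{t=1}^n(Y_t-\bar Y)^2}} .
\]
We write $b$ for the asymptotic variance of $\sqrt n\,\theta_n$.

Some earlier work should be mentioned first. For Ornstein--Uhlenbeck paths of length $T$, bounds of order $T^{-1/2}$, up to logarithms, are given in \cite{DEV,DErV}. Edgeworth expansions for statistics of stationary series are classical; see \cite{GH,LRZ,WN}. Since $\theta_n$ is symmetric, they lead one to expect an error $O(n^{-1})$, as for independent samples. They do not say how many terms of the expansion can vanish. For two stationary AR(1) processes, McGregor \cite{McG} and McGregor and Bielenstein \cite{MB} derived an approximate density of the correlation, which was examined numerically in \cite{AA}. We know of no earlier result giving a rate faster than $n^{-1}$ for a pair of the form \eqref{eq:model}.

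We now describe our results, all of which hold in Kolmogorov distance, Wasserstein distance and total variation. The first is a lower bound. Theorem \ref{thm:exponent} attaches to every AR($p$) pair a positive integer $k$, its \emph{exponent}, such that the error of the best normal approximation to $\sqrt n\,\theta_n$ has exact order $n^{-k}$. Moreover $k\le K(p)$, where $K(p)<\infty$ depends only on $p$. Theorem \ref{thm:ar1} finds the exponent of every AR(1) pair:
\[
k=2\quad\text{if }\alpha\beta=\sqrt3-2,\qquad k=1\quad\text{otherwise}.
\]
Thus the bounds of \cite{EH} for independent processes can be improved to $n^{-1}$ and no further, and no AR(1) pair does better than $n^{-2}$.

Our main result, Theorem \ref{thm:main}, shows that no polynomial lower bound holds for all orders at once. For \emph{every} $k\ge1$ there is a stationary autoregressive pair, with coefficients that do not depend on $n$, such that
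\[
c\,n^{-k}\le d\big(\sqrt{n/b}\;\theta_n,\ \NN(0,1)\big)\le C\,n^{-k}
\]
for all large $n$ and each of the three distances $d$. The possible exponents are therefore exactly the positive integers. Autocorrelation can bring the empirical correlation closer to normal than it is for independent samples, by any power of $n$.

These rates cannot be obtained by approximating the numerator of $\theta_n$ first, as is done in \cite{EH,DEV}. The numerator has the law of $\sum_{a\le n}\lambda_aW_aV_a$ with independent standard normal $W_a,V_a$. Its standardized fourth cumulant is $6\sum\lambda_a^4/(\sum\lambda_a^2)^2\ge6/n$, so by \cite{NP} its distance from the normal law in total variation is at least $c/n$. Our examples rest on cancellation between numerator and denominator.

Reaching the rate $n^{-k}$ requires the solution of about $k^2/2$ nonlinear equations under positivity constraints. We solve those that involve only the large deviation rate function by exhibiting a spectrum whose rate function is exactly quadratic near zero. The others involve the constant terms in traces of Toeplitz matrices. Small rapid oscillations of the spectral densities move these constants, but only within a certain cone. That cone is large enough because $u^lP(v)$ is never convex on the positive quadrant when $l\ge1$ and $P$ is a nonconstant polynomial.

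The construction lets $X$ and $Y$ have different coefficients, and it gives no explicit value of $p$. For identically distributed processes, Theorem \ref{thm:common} obtains $O(n^{-2})$ with fixed coefficients, and $O(n^{-k})$ for any $k$ with coefficients that vary with $n$ in a compact set. We do not know whether fixed, identically distributed pairs have unbounded exponents.

Section \ref{sec:prelim} collects notation and tools. Section \ref{sec:exponent} proves the lower bound, Section \ref{sec:ar1} treats AR(1) pairs, and Section \ref{sec:construction} contains the construction. Two technical proofs are placed in the appendices.

\section{Preliminaries.}\label{sec:prelim}

\subsection{Notation.}

The letter $d$, applied to two laws, stands for any of $d_{Kol}$, $d_W$ and $d_{TV}$. The standard normal density is $\varphi$, and $c,C$ are positive constants that may change from line to line. For a $2\pi$-periodic function, $\int f$ is its mean over a period and $\hat f(h)$ is its $h$-th Fourier coefficient. Let $\mathcal F$ be the set of smooth, even, strictly positive periodic functions, with the $C^\infty$ topology.

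The spectral densities of the pair \eqref{eq:model} are $f=|1-\sum\alpha_je^{ij\omega}|^{-2}$ and $g=|1-\sum\beta_je^{ij\omega}|^{-2}$. In intermediate steps we also allow independent centered stationary Gaussian processes with arbitrary spectral densities $f,g\in\mathcal F$. Put
\[
m_{ij}:=\int f^ig^j,\qquad b:=\frac{m_{11}}{m_{10}m_{01}},\qquad
\Theta_n:=\sqrt{n/b}\;\theta_n,\qquad \widehat\Theta_n:=\frac{\theta_n}{\sqrt{E\theta_n^2}} .
\]
Let $Z^n=(Z^n_{11},Z^n_{22},Z^n_{12})$ consist of the two empirical variances and the empirical covariance, so that $\theta_n=Z_{12}^n/\sqrt{Z_{11}^nZ_{22}^n}$. Let $A_n$ and $B_n$ be the covariance matrices of $(X_t-\bar X)_{t=1}^n$ and $(Y_t-\bar Y)_{t=1}^n$. Their norms are bounded in $n$. Hence, on a fixed ball around $0$ in $\mathbb C^3$,
\begin{equation}\label{eq:Ln}
\Lambda_n(\zeta):=\frac1n\ln E\,e^{n\zeta\cdot Z^n}
=\frac1{2n}\sum_{r\ge1}\frac1r\tr\begin{pmatrix}2\zeta_1A_n&\zeta_3B_n\\ \zeta_3A_n&2\zeta_2B_n\end{pmatrix}^{r}
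\end{equation}
is holomorphic, even in $\zeta_3$, and bounded uniformly in $n$.

\subsection{Traces of Toeplitz matrices.}\label{sec:traces}

A \emph{word} is a finite string $\w=(f_1,\dots,f_r)$ in the two letters $f$ and $g$. We keep the letters distinct even when the functions coincide. Let $T_n(f)=(\hat f(i-j))_{i,j=1}^n$ and $\one=(1,\dots,1)^\intercal$. For $h\in\mathbb Z^r$, let $R(h)$ be the maximum minus the minimum of the partial sums $0,h_1,h_1+h_2,\dots,h_1+\dots+h_r$. A path with steps $h$ fits into $\{1,\dots,n\}$ in $(n-R(h))_+$ ways. Counting paths in this way, as in Kac \cite{Kac}, gives
\begin{align*}
\tr T_n(f_1)\cdots T_n(f_r)&=n\int f_1\cdots f_r+c_\w+O(n^{-\infty}),\\
\one^\intercal T_n(f_1)\cdots T_n(f_r)\one&=nf_1(0)\cdots f_r(0)+e_\w+O(n^{-\infty}),
\end{align*}
where
\begin{equation}\label{eq:ce}
c_\w:=-\sum_{h_1+\dots+h_r=0}R(h)\prod_{a=1}^r\hat f_a(h_a),\qquad
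e_\w:=-\sum_{h\in\mathbb Z^r}R(h)\prod_{a=1}^r\hat f_a(h_a).
\end{equation}
The \emph{profile} $\mathcal D(f,g)$ is the list of all the numbers $m_{ij}$, $f(0)$, $g(0)$, $c_\w$ and $e_\w$. Each entry is continuous on $\mathcal F^2$.

In the stationary case $A_n=C_nT_n(f)C_n$ and $B_n=C_nT_n(g)C_n$, where $C_n$ is the projection $\mathrm{Id}-\one\one^\intercal/n$. Suppose that $\w$ has $i$ letters $f$ and $j$ letters $g$, and let $\w(A_n,B_n)$ be the corresponding product. Expanding the factors $C_n$ yields
\begin{equation}\label{eq:trace}
\frac1n\tr\w(A_n,B_n)=m_{ij}+\frac{c_\w}n+\frac1n\,\Pi_\w(1/n)+O(n^{-\infty}),
\end{equation}
where $\Pi_\w$ is a polynomial whose coefficients are polynomials in $f(0)$, $g(0)$ and finitely many $e_{\w'}$.

For an AR($p$) process started from zero, the covariance matrix is $T_n(f)$ minus at most $p$ matrices $\mathbf v\mathbf v^\intercal$, where each $\mathbf v$ is the initial segment of a fixed exponentially decaying sequence. The new factors $\mathbf v^\intercal T_n(\cdot)\cdots T_n(\cdot)\mathbf v'$ and $\mathbf v^\intercal T_n(\cdot)\cdots T_n(\cdot)\one$ are constant up to $O(n^{-\infty})$. So in every case the left side of \eqref{eq:trace} has an asymptotic expansion in powers of $1/n$ with leading term $m_{ij}$.

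\subsection{The rate function.}

It follows that every Taylor coefficient of $\Lambda_n$ has an expansion in powers of $1/n$, and that $\Lambda_n$ converges near $0$ to
\[
\Lambda(\zeta)=-\frac12\int\ln\big[(1-2\zeta_1f)(1-2\zeta_2g)-\zeta_3^2fg\big].
\]
At $0$ this function has gradient $(m_{10},m_{01},0)$ and Hessian $\mathrm{diag}(2m_{20},2m_{02},m_{11})$. Let $\Lambda^*$ be its local Legendre transform. For small $x$, define
\begin{equation}\label{eq:I}
I(x):=\min_{s_1,s_2}\Lambda^*\big(s_1,s_2,x\sqrt{s_1s_2}\big)=\frac{x^2}{2b}+I_4x^4+I_6x^6+\cdots,
\end{equation}
the minimum being taken near $(m_{10},m_{01})$. By inversion of power series, each $I_{2j}$ is a polynomial in finitely many of the $m_{ii'}$ and in $1/m_{20}$, $1/m_{02}$ and $1/m_{11}$. The minimizer corresponds to the unique small $\zeta$ for which $s=\nabla\Lambda(\zeta)$ satisfies
\begin{equation}\label{eq:crit}
s_3=x\sqrt{s_1s_2},\qquad 2\zeta_1s_1=2\zeta_2s_2=-\zeta_3s_3 .
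\end{equation}
At this point $\zeta\cdot s=0$, and therefore
\begin{equation}\label{eq:value}
I(x)=-\Lambda(\zeta),\qquad I'(x)=\zeta_3\sqrt{s_1s_2}.
\end{equation}

\subsection{Two elementary facts.}

\begin{lemma}\label{lm:tools}
(a) Let $\Phi$ be a $C^1$ map between Euclidean spaces, with $\Phi(t_0)=0$ and with surjective derivative at $t_0$. For every small closed ball $\mathcal B$ around $t_0$ there is $\epsilon>0$ such that every continuous $\widetilde\Phi$ with $|\widetilde\Phi-\Phi|\le\epsilon$ on $\mathcal B$ has a zero in $\mathcal B$.

(b) An interior point of the convex cone generated by a set $S\subset\R^N$ is a combination, with strictly positive coefficients, of finitely many elements of $S$ that span $\R^N$.
\end{lemma}

\begin{proof}
For (a), choose a continuous right inverse $\Psi:\{|y|\le\epsilon\}\to\mathcal B$ of $\Phi$, and apply Brouwer's theorem to $y\mapsto y-\widetilde\Phi(\Psi(y))$. For (b), choose a basis from $S$. The point stays in the cone when a small multiple of the sum of this basis is subtracted.
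\end{proof}

\section{A lower bound for the convergence rate.}\label{sec:exponent}

We need an Edgeworth expansion in a form that identifies the top coefficient of each term. The method of proof is the standard saddlepoint method \cite{Daniels}.

\begin{proposition}\label{prop:exp}
For an AR($p$) pair, or a stationary pair with $f,g\in\mathcal F$, there are even polynomials
\[
Q_l(z)=-b^{l+1}I_{2l+2}\,z^{2l+2}+(\text{terms of degree at most }2l),\qquad l\ge1,
\]
with the following property. Define $q_l$ by the formal identity $1+\sum_lq_l\epsilon^l=\exp(\sum_lQ_l\epsilon^l)$. Then, for all positive integers $L$ and $r$,
\[
\int_\R(1+|z|)^r\,\Big|P(\Theta_n\in dz)-\varphi(z)\Big(1+\sum_{l<L}\frac{q_l(z)}{n^l}\Big)dz\Big|=O(n^{-L}).
\]
In the stationary case the coefficients of $Q_l$ are continuous in $(f,g)$, and the estimate is uniform on compact subsets of $\mathcal F^2$.
\end{proposition}

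\begin{proof}
See Appendix A.
\end{proof}

The next lemma shows that the expansion of an autoregressive pair cannot be Gaussian to all orders.

\begin{lemma}\label{lm:alg}
For every $p$ there is $K(p)<\infty$ such that each AR($p$) pair has $I_{2l+2}\ne0$ for some $1\le l\le K(p)$.
\end{lemma}

\begin{proof}
Fix a pair. For small real $\zeta$, the Fej\'er--Riesz theorem gives a unique real polynomial $P$ of degree at most $2p$, with $P(0)>0$ and no zeros in $|z|\le1$, such that
\begin{equation}\label{eq:FR}
(1/f-2\zeta_1)(1/g-2\zeta_2)-\zeta_3^2=|P(e^{i\omega})|^2 .
\end{equation}
Since $\int\ln f=\int\ln g=0$, Jensen's formula gives $e^{-\Lambda(\zeta)}=P(0)$. By the Tarski--Seidenberg theorem \cite[Chapter 2]{BCR}, $e^{-\Lambda}$ is semialgebraic near $0$, and hence so is $\nabla\Lambda$. By \eqref{eq:crit} and \eqref{eq:value}, $e^{I(x)}$ is semialgebraic near $0$, so it satisfies a nontrivial polynomial equation over $\R[x]$. The function $e^{x^2/(2b)}$ satisfies no such equation. Thus $I_{2j}\ne0$ for some $j\ge2$.

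Now let the pair vary. The number $m_{ij}$ is the variance of a stable autoregression whose coefficients are polynomials in those of the pair. If $\Gamma$ is its companion matrix, the covariance of the state solves a linear system with the invertible matrix $\mathrm{Id}-\Gamma\otimes\Gamma$. So $m_{ij}$, and with it $I_{2j}$, is a rational function of $(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_p)$ whose denominator vanishes at no stable pair. By Hilbert's basis theorem, the ideal generated by the numerators of $I_4,I_6,\dots$ is generated by the first $K(p)$ of them, for some finite $K(p)$. If these all vanished at a stable pair, so would every $I_{2j}$ with $j\ge2$.
\end{proof}

Define the \emph{exponent} of a pair to be the least $k$ such that $\deg Q_k\ge4$.

\begin{theorem}\label{thm:exponent}
Every AR($p$) pair has an exponent $k\le K(p)$. For $d\in\{d_{Kol},d_W,d_{TV}\}$, the sequence $n^k\,d(\widehat\Theta_n,\NN(0,1))$ converges to a finite positive limit, and
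\[
\liminf_{n\to\infty}\ n^k\inf_{\mu\in\R,\ s>0}d\big(\widehat\Theta_n,\NN(\mu,s^2)\big)>0 .
\]
\end{theorem}

\begin{proof}
The bound on $k$ follows from Proposition \ref{prop:exp} and Lemma \ref{lm:alg}. Write $\approx$ for equality of measures up to $O(n^{-k-1})$ in total variation against every polynomial weight. Since $Q_1,\dots,Q_{k-1}$ have degree at most $2$,
\[
P(\Theta_n\in dz)\approx\varphi(z)\exp\Big(\sum_{l<k}\frac{Q_l(z)}{n^l}\Big)\Big(1+\frac{Q_k(z)}{n^k}\Big)dz,
\]
and the first two factors form a multiple of a centered normal density with variance $1+O(1/n)$. Rescale so that this density becomes standard. The variance of the rescaled statistic is then $1+O(n^{-k})$. A second rescaling gives
\[
P(\widehat\Theta_n\in dz)\approx\varphi(z)\big(1+n^{-k}Q_k(z)+a_n+a_n'z^2\big)dz,\qquad a_n,a_n'=O(n^{-k}).
\]
The left side has mass $1$ and variance $1$. This determines $a_n$ and $a_n'$ up to $O(n^{-k-1})$, and so
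\begin{equation}\label{eq:lead}
P(\widehat\Theta_n\in dz)\approx\varphi(z)\big(1+n^{-k}\bar Q(z)\big)dz,
\end{equation}
where $\bar Q$ is $Q_k$ minus its projection in $L^2(\varphi)$ onto the span of $1$ and $z^2$. In particular $\deg\bar Q\ge4$. With $G(z)=\int_{-\infty}^z\bar Q(y)\varphi(y)\,dy$, the three limits are $\|G\|_\infty$, $\|G\|_{L^1}$ and $\frac12\|G'\|_{L^1}$.

Suppose that $d(\widehat\Theta_n,\NN(\mu_n,s_n^2))=o(n^{-k})$ along a subsequence. Then $\NN(\mu_n,s_n^2)$ is within $O(n^{-k})$ of $\NN(0,1)$, so $\mu_n$ and $s_n-1$ are $O(n^{-k})$. Along a further subsequence, $n^k\mu_n\to\mu$ and $n^k(s_n-1)\to s$. Comparison with \eqref{eq:lead} gives $\bar Q(z)=\mu z+s(z^2-1)$, a contradiction.
\end{proof}

\section{Two AR(1) processes.}\label{sec:ar1}

In this section $p=1$, the coefficients are $\alpha,\beta\in(-1,1)$, and $\varrho:=\alpha\beta$. Then $b=(1+\varrho)/(1-\varrho)$. The function in the next lemma gives the exponential factor in McGregor's approximate density \cite{McG}. We derive it from \eqref{eq:crit}.

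\begin{lemma}\label{lm:ar1}
For small $x$,
\[
I(x)=\ln\frac{\sqrt{(1+\varrho)^2-4\varrho x^2}+1-\varrho}{2\sqrt{1-x^2}} .
\]
\end{lemma}

\begin{proof}
The functions $F=1/f$ and $G=1/g$ are affine in $\cos\omega$. Put $h=(\alpha+\beta)/(1+\varrho)\in(-1,1)$, and let $F_h,G_h>0$ be their values at $\cos\omega=h$. We have
\begin{gather*}
FG=(1+\varrho)^2(\cos\omega-h)^2+(1-\varrho)^2\sin^2\omega,\\
(F-F_h)(G-G_h)=4\varrho(\cos\omega-h)^2 .
\end{gather*}
For $x>0$, let $\tau=x^2/(1-x^2)$ and take
\[
2\zeta_1=-\tau F_h,\qquad 2\zeta_2=-\tau G_h,\qquad \zeta_3=\sqrt{\tau(1+\tau)F_hG_h}.
\]
The left side of \eqref{eq:FR} becomes
\[
D:=(1+\tau)FG-\tau(F-F_h)(G-G_h)=E_1^2(\cos\omega-h)^2+E_2^2\sin^2\omega,
\]
where $E_1=\sqrt{(1+\varrho)^2+\tau(1-\varrho)^2}$ and $E_2=(1-\varrho)\sqrt{1+\tau}$. Hence $D=|P(e^{i\omega})|^2$ with
\[
P(z)=\tfrac12(E_1+E_2)-E_1hz+\tfrac12(E_1-E_2)z^2 .
\]
At $\tau=0$ this is $(1-\alpha z)(1-\beta z)$, so for small $\tau$ it has no zeros in $|z|\le1$. On the unit circle $E_1(\cos\omega-h)/D=\operatorname{Re}(z/P(z))$, which has mean zero. With $J=\int1/D$, it follows that $\int F/D=F_hJ$ and $\int G/D=G_hJ$. Therefore
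\[
\nabla\Lambda(\zeta)=\big((1+\tau)G_hJ,\ (1+\tau)F_hJ,\ \zeta_3J\big).
\]
This satisfies \eqref{eq:crit}, so $I(x)=\ln P(0)$, which is the stated formula.
\end{proof}

\begin{theorem}\label{thm:ar1}
An AR(1) pair has exponent $2$ if $\alpha\beta=\sqrt3-2$, and exponent $1$ otherwise.
\end{theorem}

\begin{proof}
Let $\gamma=-4\varrho/(1+\varrho)^2=b^{-2}-1$. By Lemma \ref{lm:ar1},
\[
bI'(x)=\frac{x}{(1-x^2)\sqrt{1+\gamma x^2}}
=x+\Big(1-\frac\gamma2\Big)x^3+\Big(1-\frac\gamma2+\frac{3\gamma^2}8\Big)x^5+\cdots .
\]
Thus $\deg Q_1=4$ unless $\gamma=2$, that is, unless $\varrho=\sqrt3-2$. In that case $I_6=1/(4b)\ne0$, so $\deg Q_2=6$.
\end{proof}

\begin{remark}\rm
Off the hyperbola, $\bar Q(z)=-b^2I_4(z^4-6z^2+3)$ in \eqref{eq:lead}, and so
\[
\lim_{n\to\infty}n\,d_{Kol}\big(\widehat\Theta_n,\NN(0,1)\big)=\frac{|3b^2-1|}{8b}\,\sup_z\big|(z^3-3z)\varphi(z)\big| .
\]
This covers the case $\alpha=\beta$ studied in \cite{EH}.
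\end{remark}

\section{Arbitrarily fast convergence.}\label{sec:construction}

Let $M_{j,l}$ denote the coefficient of $n^{-l}$ in the expansion of $E\Theta_n^{2j}$. We begin by listing the equations to be solved.

\begin{lemma}\label{lm:equations}
If $I_{2l+2}=0$ and $M_{j,l}=0$ for all $1\le j\le l<k$, then $Q_1=\dots=Q_{k-1}=0$.
\end{lemma}

\begin{proof}
Let $l<k$ and suppose that $Q_1=\dots=Q_{l-1}=0$, so that $q_l=Q_l$. Total mass gives $\int_\R Q_l\varphi\,dz=0$, and $\int_\R z^{2j}Q_l\varphi\,dz=M_{j,l}=0$ for $1\le j\le l$. Since $I_{2l+2}=0$, the even polynomial $Q_l$ has degree at most $2l$. It is therefore orthogonal to itself.
\end{proof}

Section \ref{sec:spectrum} solves the equations $I_{2l+2}=0$ with $f=g$. Sections \ref{sec:move} and \ref{sec:solve} perturb that solution so as to solve the equations $M_{j,l}=0$ as well.

\subsection{A spectrum with a quadratic rate function.}\label{sec:spectrum}

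Suppose that $f=g$. Put $m_j=\int f^j$ and $\psi(w)=\sum_{j\ge1}m_jw^j$, and let $\chi$ be the inverse of $\psi$ near $0$. (Up to a factor $(1+y)/y$, the function $\chi(y)$ is Voiculescu's $S$-transform \cite{Voi}.) We claim that $I$ is given parametrically by
\begin{equation}\label{eq:param}
\frac{1+x}{1-x}=-\frac{\chi(-y)}{\chi(y)},\qquad I'(x)=\frac{y}{1-x^2}.
\end{equation}
To see this, let $w_\pm=\chi(\pm y)$, and take $\zeta_1=\zeta_2=(w_++w_-)/4$ and $\zeta_3=(w_+-w_-)/2$. Then $s=\nabla\Lambda(\zeta)$ has $s_1=s_2$ and
\[
s_1\pm s_3=\int\frac f{1-w_\pm f}=\pm\frac y{w_\pm}.
\]
Hence $4\zeta_1s_1+2\zeta_3s_3=w_+(s_1+s_3)+w_-(s_1-s_3)=0$. So \eqref{eq:crit} holds with $x=s_3/s_1$, and \eqref{eq:value} gives \eqref{eq:param}.

The relations \eqref{eq:param} define $I$ as a formal series for any sequence $(m_j)$ with $m_1,m_2>0$. Multiplying all the $m_j$ by $\epsilon>0$ multiplies $I$ by $\epsilon$. The first relation says that $\operatorname{artanh}x$ is the odd part of $-\ln(\chi(y)/y)$. In this series the coefficient of $y$ is $m_2/m_1^2$, and that of $y^{2j-1}$ is $m_{2j}/m_1^{2j}$ plus a function of $m_1,\dots,m_{2j-1}$. Inverting, we find for $j\ge2$ that
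\begin{equation}\label{eq:triangular}
2j\,I_{2j}=-(m_1/m_2)^{2j}\,m_{2j}+(\text{a smooth function of }m_1,\dots,m_{2j-1}).
\end{equation}
Formal solutions of $I_4=I_6=\dots=0$ are thus plentiful. The difficulty is to find one that is a moment sequence.

\begin{lemma}\label{lm:spectrum}
Define $\psi^*(w)=\sum_{j\ge1}m_j^*w^j=w+w^2+\frac{39}{16}w^3+\frac{31}4w^4+\cdots$ by
\[
w=\tfrac14\rho^2(1-\rho)(1+\rho)^3,\qquad\psi^*(w)=\rho-\rho^3,\qquad\rho\text{ near }1 .
\]
The corresponding rate function is $I(x)=x^2/2$. Moreover, there is a positive measure $\mu$ on a bounded interval $(0,C]$, with infinite support, such that $m_j^*=\int\lambda^j\,\mu(d\lambda)$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Let $\rho$ and $\tilde\rho$ be the solutions near $1$ of $\rho-\rho^3=y$ and $\tilde\rho-\tilde\rho^3=-y$. Then $\chi(y)=y\rho(1+\rho)^2/4$. The roots of $t^3-t+y$ are $\rho$, $-\tilde\rho$ and $x:=\tilde\rho-\rho$. Setting $t=1$ gives
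\[
(1-x)(1-\rho)(1+\tilde\rho)=y=\rho(1-\rho)(1+\rho).
\]
So $1-x=\rho(1+\rho)/(1+\tilde\rho)$. Replacing $y$ by $-y$ gives $1+x=\tilde\rho(1+\tilde\rho)/(1+\rho)$. Thus $x$ satisfies the first relation in \eqref{eq:param}. Since $y=x-x^3$, the second reads $I'(x)=x$.

We turn to positivity. Let $\mathbb H$ be the upper half-plane and put $W(\rho)=\frac14\rho^2(\rho-1)(\rho+1)^3=-w$. For $\rho\in\mathbb H$, an argument of $W(\rho)$ is
\[
\vartheta(\rho)=2\arg\rho+\arg(\rho-1)+3\arg(\rho+1),
\]
where each $\arg$ lies in $(0,\pi)$. Let $\Omega=\{\rho\in\mathbb H:\vartheta(\rho)<\pi\}$. The polynomial $W$ is real on $\partial\Omega$, so $W:\Omega\to\mathbb H$ is proper. All points of $\mathbb H$ therefore have the same number of preimages in $\Omega$, counted with multiplicity. For large $t>0$, the solutions of $W(\rho)=it$ in $\mathbb H$ have arguments close to $\pi/12$, $5\pi/12$ and $9\pi/12$, and only the first lies in $\Omega$. Hence $W:\Omega\to\mathbb H$ is a conformal bijection.

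Since $W'>0$ on $[1,\infty)$, the branch of the inverse through $\rho=1$ continues analytically along an interval $(-\epsilon,\infty)$ of values of $W$, with $\rho>0$. It sends nearby points of $\mathbb H$ to points $\rho\in\mathbb H$ with $\vartheta(\rho)<2\pi$, and these lie in $\Omega$ because $W(\rho)\in\mathbb H$. By reflection, $\rho(W)$ is holomorphic on $\mathbb C\setminus(-\infty,-\epsilon]$. Consider there
\[
S(W):=\frac4{\rho(1+\rho)^2},
\]
which equals $\psi^*(w)/w$ near $0$. It is positive on $(-\epsilon,\infty)$, and $S(W)\sim2W^{-1/2}$ as $W\to+\infty$. It maps $\mathbb H$ into the lower half-plane, since $0<\arg\rho+2\arg(1+\rho)<\vartheta(\rho)<\pi$ on $\Omega$. A function with these properties is a Stieltjes transform \cite[Corollary 7.4]{SSV}:
\[
S(W)=\int_{[\epsilon,\infty)}\frac{\mu'(dt)}{t+W}
\]
for a positive measure $\mu'$. Its decay shows that $S$ is not rational, so $\mu'$ has infinite support. Expanding in $w=-W$ gives $m_j^*=\int t^{-j}\mu'(dt)$. Let $\mu$ be the image of $\mu'$ under $t\mapsto1/t$.
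\end{proof}

\begin{lemma}\label{lm:base}
Let $k\ge2$. There is a family $f_\tau\in\mathcal F$, affine in $\tau$ and defined for $\tau$ near $0$ in $\R^{2k+2}$, such that for the pairs $(f_\tau,f_\tau)$ the following holds at $\tau=0$:
\[
I_4=\dots=I_{2k}=0,\qquad I_{2k+2}\ne0,
\]
and the map $\tau\mapsto(I_4,\dots,I_{2k})$ has surjective derivative.
\end{lemma}

\begin{proof}
Let $N=2k+2$. The vector $(m_1^*,\dots,m_N^*)$ is interior to the convex cone generated by the vectors $(\lambda,\dots,\lambda^N)$ with $\lambda>0$. Otherwise, separation would give a nonzero polynomial $P$ with $P(0)=0$, $P\ge0$ on $(0,\infty)$ and $\int P\,d\mu\le0$, whereas $\mu$ has infinite support.

Change $m_N^*$ slightly, and call the new vector $m$. It is still interior, and by \eqref{eq:triangular} it has $I_4=\dots=I_{2k}=0\ne I_{2k+2}$. By Lemma \ref{lm:tools}(b), $m_j=\sum_at_a\lambda_a^j$ for $j\le N$, where all $t_a>0$ and the vectors $(\lambda_a^j)_{j\le N}$ span $\R^N$. Multiplying $m$ by a small constant, we may assume that $\sum t_a<1$.

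For $t'$ near $t$, consider the even step function that equals $\lambda_1,\lambda_2,\dots$ on consecutive subintervals of $[0,\pi]$ of lengths $\pi t_1',\pi t_2',\dots$, and $0$ on the rest. Its first $N$ moments are a surjective linear function of $t'$. Convolution with a concentrated Poisson kernel puts it in $\mathcal F$ and changes these moments by a uniformly small amount. By Lemma \ref{lm:tools}(a), some $f\in\mathcal F$ has exactly the moments $m$.

This $f$ is not constant, because constants give $I_4=1/4$. Put $f_\tau=f+\sum_{a=1}^N\tau_af^{a-1}$. At $\tau=0$ we have $\partial m_j/\partial\tau_a=j\int f^{j-1}f^{a-1}$. This matrix is invertible, since $1,f,\dots,f^{N-1}$ are linearly independent. Surjectivity now follows from \eqref{eq:triangular}.
\end{proof}

\subsection{Moving the constants $c_\w$.}\label{sec:move}

Let $\nu$ be a linear functional on polynomials in $(u,v)$ that vanishes on affine functions. Given a profile $\mathcal D$, let $\mathcal D+\nu$ be the list obtained by replacing
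\[
c_\w\quad\text{by}\quad c_\w+\nu(u^iv^j)
\]
for each word $\w$ with $i$ letters $f$ and $j$ letters $g$. All other entries are kept. The functionals that we can realize are the nonnegative combinations of
\[
\nu_{\mathbf z,\bs}(P):=-\bs^\intercal\,\nabla^2P(\mathbf z)\,\bs,\qquad\mathbf z\in(0,\infty)^2,\ \bs\in\R^2 .
\]

\begin{lemma}\label{lm:realize}
Let $(f_\tau,g_\tau)$ be a continuous family in $\mathcal F^2$, indexed by a compact subset of a Euclidean space. Let $\nu_\tau=\sum_at_a(\tau)\nu_{\mathbf z_a,\bs_a}$ be a finite sum with continuous coefficients $t_a\ge0$. Fix $\epsilon>0$ and finitely many entries of the profile. Then there are an integer $p$ and a continuous family $(\tilde f_\tau,\tilde g_\tau)$ of reciprocals of positive cosine polynomials of degree at most $p$, such that for every $\tau$ the chosen entries of $\mathcal D(\tilde f_\tau,\tilde g_\tau)$ are within $\epsilon$ of those of $\mathcal D(f_\tau,g_\tau)+\nu_\tau$.
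\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

By the Fej\'er--Riesz theorem, $\tilde f_\tau$ and $\tilde g_\tau$ are constant multiples of the spectral densities of a stationary AR($p$) pair. The constants affect neither $\theta_n$ nor $b$.

\subsection{Solving the moment equations.}\label{sec:solve}

Let $\mathcal P_l$ be the space of polynomials of degree at most $l$ in each of $u$ and $v$.

\begin{lemma}\label{lm:moments}
For stationary pairs, $M_{j,l}$ is given by a polynomial in finitely many entries of the profile and in $1/m_{10}$, $1/m_{01}$ and $1/m_{11}$. This polynomial has the following properties.

(a) $M_{j,l}(\mathcal D+\nu)$ depends on $\nu$ only through its restriction to $\mathcal P_l$.

(b) Let $1\le j\le l$. There is a polynomial $P_{j,l}$ of degree exactly $j$, depending only on $m_{10}$, $m_{01}$ and $m_{11}$, such that
\[
M_{j,l}(\mathcal D+\nu+\nu')=M_{j,l}(\mathcal D+\nu)+\nu'\big(u^lP_{j,l}(v)\big)
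\]
whenever $\nu'$ vanishes on affine functions and on all monomials of degree less than $l$ in $u$.
\end{lemma}

\begin{proof}
Put $U=\sqrt n\,Z_{12}^n$, and for $a=1,2$ put $\bar s_a=EZ_{aa}^n$ and $D_a=Z_{aa}^n-\bar s_a$. Then
\[
\Theta_n^{2j}=b^{-j}U^{2j}(\bar s_1+D_1)^{-j}(\bar s_2+D_2)^{-j}.
\]
By \eqref{eq:Ln}, all moments of $U$ and of $\sqrt nD_a$ are bounded, and $P(|D_a|>\bar s_a/2)$ is exponentially small. Also $|\Theta_n|\le C\sqrt n$. Taylor's formula therefore gives the asymptotic series
\begin{equation}\label{eq:taylor}
E\Theta_n^{2j}\sim b^{-j}\sum_{r,r'\ge0}\binom{-j}{r}\binom{-j}{r'}\,\bar s_1^{\,-j-r}\,\bar s_2^{\,-j-r'}\,E\big[U^{2j}D_1^rD_2^{r'}\big].
\end{equation}
Write each expectation as a sum, over set partitions, of products of joint cumulants. Singletons contribute zero, as do blocks with an odd number of copies of $U$. A block of size at least two with $2a$ copies of $U$, $i$ copies of $D_1$ and $i'$ copies of $D_2$ contributes
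\[
n^{1-a-i-i'}\,\partial_1^i\partial_2^{i'}\partial_3^{2a}\Lambda_n(0).
\]
Only the block $\{U,U\}$ has order $n^0$, so each power of $1/n$ receives finitely many terms. By \eqref{eq:Ln}, the derivative is a combination of the normalized traces \eqref{eq:trace} of words with $a+i$ letters $f$ and $a+i'$ letters $g$. The coefficients are nonnegative, and their sum $\kappa_{a,i,i'}$ is positive if $a\ge1$. Substituting \eqref{eq:trace} here and in $\bar s_1,\bar s_2$ defines the polynomial $M_{j,l}$.

Adding $\nu$ leaves $\bar s_1$ and $\bar s_2$ unchanged, and adds
\begin{equation}\label{eq:shift}
n^{-(a+i+i')}\,\kappa_{a,i,i'}\,\nu\big(u^{a+i}v^{a+i'}\big)
\end{equation}
to the contribution of the block. This can affect the coefficient of $n^{-l}$ only if $a+i+i'\le l$, which proves (a).

For $\nu'$ as in (b), the term \eqref{eq:shift} vanishes unless $a+i\ge l$. To contribute at order $n^{-l}$ it must have $i'=0$ and $i=l-a$. All other blocks must then be $\{U,U\}$, and all other factors must be taken at leading order. Since $a\le j$, the change in $M_{j,l}$ is a linear combination of the numbers $\nu'(u^lv^a)$ with $0\le a\le j$. The coefficient for $a=j$ is
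\[
b^{-j}\binom{-j}{l-j}\,m_{10}^{-l}\,m_{01}^{-j}\,\kappa_{j,l-j,0}\ne0 .\qedhere
\]
\end{proof}

Let $\mathcal V_l$ be the space of linear functionals on $\mathcal P_l$ that vanish on its affine elements. Let $\mathcal C_l\subset\mathcal V_l$ be the convex cone generated by the restrictions of the $\nu_{\mathbf z,\bs}$. It spans $\mathcal V_l$, because a polynomial whose Hessian vanishes on the quadrant is affine. For $l\ge2$ it is not all of $\mathcal V_l$, since its elements are nonpositive on convex polynomials. The next lemma shows that it is nevertheless large enough.

\begin{lemma}\label{lm:solve}
For every profile $\mathcal D$ and every $L\ge0$, there is $\nu$ in the interior of $\mathcal C_L$ such that
\[
M_{j,l}(\mathcal D+\nu)=0\qquad\text{for all }1\le j\le l\le L .
\]
The derivative of $\nu\mapsto(M_{j,l}(\mathcal D+\nu))_{1\le j\le l\le L}$ is surjective at every point of $\mathcal V_L$.
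\end{lemma}

\begin{proof}
Use the values of $\nu$ on the non-affine monomials as coordinates. By Lemma \ref{lm:moments}, the coordinate $\nu(u^lv^j)$ with $1\le j\le l$ enters $M_{j,l}$ linearly, with a nonzero coefficient. It does not enter $M_{j',l'}$ if $l'<l$, or if $l'=l$ and $j'<j$. This triangular structure gives surjectivity.

We prove existence by induction, the case $L=0$ being empty. Suppose that a solution has been found in the interior of $\mathcal C_{L-1}$. Restriction maps $\mathcal C_L$ onto $\mathcal C_{L-1}$, and hence interior onto interior \cite[Theorem 6.6]{Rock}. So the solution extends to some $\nu$ in the interior of $\mathcal C_L$. For $v_0>0$ and $\bs\in\R^2$, let
\[
\nu'_{v_0,\bs}:=\lim_{t\to\infty}t^{-L}\,\nu_{(t,v_0),\,(t\sigma_1,\sigma_2)}\in\overline{\mathcal C_L}.
\]
This functional vanishes on monomials of degree less than $L$ in $u$, and
\[
\nu'_{v_0,\bs}\big(u^LP(v)\big)=-\bs^\intercal\begin{pmatrix}L(L-1)P(v_0)&LP'(v_0)\\ LP'(v_0)&P''(v_0)\end{pmatrix}\bs .
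\]
Adding a nonnegative combination of such functionals to $\nu$ keeps it in the interior of $\mathcal C_L$ and preserves the equations with $l<L$. By Lemma \ref{lm:moments}(b), it remains to show that the vectors
\[
\big(\nu'_{v_0,\bs}(u^LP_{j,L}(v))\big)_{j=1}^L,\qquad v_0>0,\ \bs\in\R^2,
\]
generate all of $\R^L$ as a convex cone.

If they do not, they lie in a closed half-space. Then some nontrivial combination $P$ of $P_{1,L},\dots,P_{L,L}$ makes the matrix above positive semidefinite for all $v_0>0$. Since $\deg P_{j,L}=j$, the leading term of $P$ is $av^r$ with $a\ne0$ and $r\ge1$. But as $v_0\to\infty$ the determinant is
\[
L(L-1)PP''-L^2P'^2=\big(Lr(1-L-r)\,a^2+o(1)\big)\,v_0^{2r-2}<0 .
\]
This contradiction completes the induction.
\end{proof}

\subsection{The main theorem.}

\begin{theorem}\label{thm:main}
For every integer $k\ge1$ there are $p$ and a stationary AR($p$) pair with exponent $k$ such that, for $d\in\{d_{Kol},d_W,d_{TV}\}$ and all large $n$,
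\[
c\,n^{-k}\le d\big(\sqrt{n/b}\;\theta_n,\ \NN(0,1)\big)\le C\,n^{-k}.
\]
Here $c,C>0$ and the coefficients of the pair do not depend on $n$.
\end{theorem}

\begin{proof}
It suffices to find a pair with $Q_1=\dots=Q_{k-1}=0$ and $I_{2k+2}\ne0$. Such a pair has exponent $k$, the upper bound is Proposition \ref{prop:exp}, and the lower bound follows from Theorem \ref{thm:exponent}. For $k=1$, two white noises will do.

Let $k\ge2$, and take $f_\tau$ from Lemma \ref{lm:base}. Apply Lemma \ref{lm:solve} with $L=k-1$ to $\mathcal D(f_0,f_0)$. By Lemma \ref{lm:tools}(b), the solution is the restriction of a finite sum $\sum_at_a^0\nu_{\mathbf z_a,\bs_a}$, where all $t_a^0>0$ and the restrictions of the $\nu_{\mathbf z_a,\bs_a}$ span $\mathcal V_{k-1}$. For $(\tau,t)$ near $(0,t^0)$, let $\Phi(\tau,t)$ be the vector of the numbers $I_{2l+2}$ and $M_{j,l}$, $1\le j\le l<k$, evaluated at
\[
\mathcal D(f_\tau,f_\tau)+\sum_at_a\nu_{\mathbf z_a,\bs_a}.
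\]
The map $\Phi$ is smooth and vanishes at $(0,t^0)$. Its $I$-components do not depend on $t$ and have surjective derivative in $\tau$. Its $M$-components have surjective derivative in $t$. Hence $\Phi$ has surjective derivative at $(0,t^0)$.

Choose a small closed ball $\mathcal B$ around $(0,t^0)$ on which $I_{2k+2}\ne0$ and all $t_a>0$. Lemma \ref{lm:realize} gives a continuous family of stationary AR($p$) pairs, indexed by $\mathcal B$, whose values of $I_{2l+2}$ and $M_{j,l}$ are as uniformly close to $\Phi$ as we wish, and which still have $I_{2k+2}\ne0$. By Lemma \ref{lm:tools}(a), one member of this family has $I_{2l+2}=M_{j,l}=0$ for all $1\le j\le l<k$. Lemma \ref{lm:equations} finishes the proof.
\end{proof}

The proof used the freedom to perturb $f$ and $g$ differently. We close with what the same tools give when the two processes have one law.

\begin{theorem}\label{thm:common}
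For every $k\ge2$ there are $p$ and a sequence of coefficient vectors $\alpha^{(n)}$, contained in a compact set of stable AR($p$) coefficients, with the following property. If $\theta_n$ is computed from two independent stationary processes that both have coefficients $\alpha^{(n)}$, then $d(\widehat\Theta_n,\NN(0,1))=O(n^{-k})$ for $d\in\{d_{Kol},d_W,d_{TV}\}$. For $k=2$ the sequence may be taken constant.
\end{theorem}

\begin{proof}
Take $f_\tau$ from Lemma \ref{lm:base}, and take $\mathcal B$ and $\epsilon$ from Lemma \ref{lm:tools}(a) for $\Phi=(I_4,\dots,I_{2k})$. For pairs with $f=g$, this map depends only on finitely many moments $\int f^j$. By Lemma \ref{lm:realize} with $\nu_\tau=0$, we may replace $f_\tau$ by a continuous family of AR($p$) densities while changing $\Phi$ by at most $\epsilon/2$. Spectral factorization is continuous, so their coefficients form a compact set.

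For $2\le j\le k$, the coefficient of $z^{2j}$ in $\sum_{l<k}n^{-l}Q_l$ is continuous in $\tau$ and equals $-b^jn^{1-j}(I_{2j}+O(1/n))$, uniformly on $\mathcal B$. When $k=2$ the term $O(1/n)$ is absent. For large $n$, Lemma \ref{lm:tools}(a) gives $\tau_n\in\mathcal B$ at which all these coefficients vanish. There $\sum_{l<k}n^{-l}Q_l$ is an even quadratic with coefficients $O(1/n)$. By the uniform version of Proposition \ref{prop:exp}, the law of $\Theta_n$ is within $O(n^{-k})$ of a centered normal law, in total variation against every polynomial weight. The two variances then differ by $O(n^{-k})$, and the result follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AA} J. And\v{e}l and J. Antoch. On Bartlett's test for correlation between time series. \emph{Kybernetika}, 34:545--554, 1998.
\bibitem{Bartlett} M. S. Bartlett. Some aspects of the time-correlation problem in regard to tests of significance. \emph{J. Roy. Statist. Soc.}, 98:536--543, 1935.
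\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Daniels} H. E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.}, 25:631--650, 1954.
\bibitem{DErV} S. Douissi, P. Ernst, and F. Viens. Asymptotics of Yule's nonsense correlation for Ornstein--Uhlenbeck paths: the correlated case. arXiv:2504.17175, 2025.
\bibitem{DEV} S. Douissi, K. Es-Sebaiy, and F. Viens. Asymptotics of Yule's nonsense correlation for Ornstein--Uhlenbeck paths: a Wiener chaos approach. \emph{Electron. J. Stat.}, 16:3176--3211, 2022.
\bibitem{EH} P. A. Ernst and D. Huang. Exact and asymptotic distribution theory for the empirical correlation of two AR(1) processes with Gaussian increments. arXiv:2310.08575, 2023.
\bibitem{ESW} P. A. Ernst, L. A. Shepp, and A. J. Wyner. Yule's ``nonsense correlation'' solved! \emph{Ann. Statist.}, 45:1789--1809, 2017.
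\bibitem{GH} F. G\"otze and C. Hipp. Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete}, 64:211--239, 1983.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.
\bibitem{Kac} M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Math. J.}, 21:501--509, 1954.
\bibitem{LRZ} O. Lieberman, J. Rousseau, and D. M. Zucker. Valid Edgeworth expansion for the sample autocorrelation function under long range dependence. \emph{Econometric Theory}, 17:257--275, 2001.
\bibitem{McG} J. R. McGregor. The approximate distribution of the correlation between two stationary linear Markov series. \emph{Biometrika}, 49:379--388, 1962.
\bibitem{MB} J. R. McGregor and U. M. Bielenstein. The approximate distribution of the correlation between two stationary linear Markov series II. \emph{Biometrika}, 52:301--302, 1965.
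\bibitem{NP} I. Nourdin and G. Peccati. The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.}, 143:3123--3133, 2015.
\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{SSV} R. L. Schilling, R. Song, and Z. Vondra\v{c}ek. \emph{Bernstein Functions}. De Gruyter, second edition, 2012.
\bibitem{Voi} D. Voiculescu. Multiplication of certain non-commuting random variables. \emph{J. Operator Theory}, 18:223--235, 1987.
\bibitem{Widom} H. Widom. Asymptotic behavior of block Toeplitz matrices and determinants II. \emph{Adv. Math.}, 21:1--29, 1976.
\bibitem{WN} C. S. Withers and S. Nadarajah. Cornish--Fisher expansions for sample autocovariances and other functions of sample moments of linear processes. \emph{Braz. J. Probab. Stat.}, 26:149--166, 2012.
\bibitem{Yule} G. U. Yule. Why do we sometimes get nonsense-correlations between time-series? \emph{J. Roy. Statist. Soc.}, 89:1--63, 1926.
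\end{thebibliography}

\section{Appendix A}

\subsection{Proof of Proposition \ref{prop:exp}}

We apply Laplace's method twice, in the form of \cite[Theorem 7.7.5]{Hor}. It expands a localized integral in powers of $1/n$ around a nondegenerate critical point of a possibly complex phase. The coefficients are smooth functions of finitely many derivatives of the phase and amplitude at that point, and the errors are uniform over bounded, uniformly nondegenerate families. This applies to the $\Lambda_n$, which are uniformly bounded and holomorphic on a fixed ball and, for large $n$, uniformly convex near $0$.

\emph{Step 1: the density of $Z^n$.} For small real $\zeta$, tilt the probability measure by $e^{n\zeta\cdot Z^n}$. The centered observations remain a mean zero Gaussian vector whose covariance has bounded norm. For $t\in\R^3$, the variable $n\,t\cdot Z^n$ thus has the law of $\sum_{a\le2n}\lambda_aW_a^2$, with independent standard normal $W_a$ and
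\[
|\lambda_a|\le C|t|,\qquad 2\sum_a\lambda_a^2=n\,t^\intercal\nabla^2\Lambda_n(\zeta)\,t\ge cn|t|^2 .
\]
So at least $cn$ of the $|\lambda_a|$ are at least $c|t|$, and the tilted characteristic function of $nZ^n$ has modulus at most $(1+c|t|^2)^{-cn}$. By Fourier inversion, the density of $Z^n$ at $s=\nabla\Lambda_n(\zeta)$ is
\[
\Big(\frac n{2\pi}\Big)^3e^{-n\Lambda_n^*(s)}\int_{\R^3}e^{n[\Lambda_n(\zeta+it)-\Lambda_n(\zeta)-it\cdot s]}\,dt .
\]
The integral outside a small ball is exponentially small. Laplace's method shows that the density equals
\begin{equation}\label{eq:saddle}
n^{3/2}e^{-n\Lambda_n^*(s)}\Big(\sum_{l<L}\frac{g_{l,n}(s)}{n^l}+O(n^{-L})\Big),
\end{equation}
uniformly for $s$ in a fixed neighborhood of $(m_{10},m_{01},0)$. Here $g_{0,n}=\det(2\pi\nabla^2\Lambda_n(\zeta))^{-1/2}$.

\emph{Step 2: the density of $\theta_n$.} Write $s=(s_1,s_2,x\sqrt{s_1s_2})$. Restrict $(s_1,s_2)$ to a small fixed square around $(m_{10},m_{01})$, and then restrict to $|x|\le\delta$ with $\delta$ small. By Chernoff's bound, the discarded event has probability at most $Ce^{-cn}$. Since $|\Theta_n|\le C\sqrt n$, it is negligible against every polynomial weight.

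For each such $x$, the phase $\Lambda_n^*$ is uniformly convex in $(s_1,s_2)$ and has an interior minimum $I^{(n)}(x)$. Integrating \eqref{eq:saddle} over the square, we find that on the retained event $\theta_n$ has density
\begin{equation}\label{eq:density}
\sqrt n\,e^{-nI^{(n)}(x)}\Big(\sum_{l<L}\frac{a_{l,n}(x)}{n^l}+O(n^{-L})\Big),\qquad|x|\le\delta .
\end{equation}
The functions $I^{(n)}$ and $a_{l,n}$ are even, their derivatives of each order are uniformly bounded, $I^{(n)}(0)=0$, and $a_{0,n}\ge c$. The value $x=0$ corresponds to $\zeta=0$. So each of their Taylor coefficients at $0$ is a smooth function of finitely many Taylor coefficients of $\Lambda_n$, and has an expansion in powers of $1/n$. For $I^{(n)}$ the leading terms are the coefficients in \eqref{eq:I}.

\emph{Step 3: rescaling.} Put $x=z\sqrt{b/n}$ and expand the logarithm of \eqref{eq:density}. The term in $x^{2j}$ of $-nI^{(n)}$ gives
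\[
-b^jz^{2j}n^{1-j}\big(I_{2j}+\text{positive powers of }1/n\big),\qquad I_2:=\frac1{2b}.
\]
The logarithm of the sum gives terms $z^{2j}n^{-j-l}$ with $j,l\ge0$. Collecting powers, we obtain a constant plus $-z^2/2+\sum_{l\ge1}n^{-l}Q_l(z)$, with $Q_l$ as stated.

To bound the remainder, let $\Delta=nI^{(n)}(x)-z^2/2$. Then $|\Delta|\le C(z^2+z^4)/n$, and hence $|\Delta|\le z^2/4$ for $|x|\le\delta$ when $\delta$ is small and $n$ is large. Taylor's formula for $e^{-\Delta}$, $I^{(n)}$ and the $a_{l,n}$ bounds the error in the density of $\Theta_n$ by $Cn^{-L}(1+|z|)^Ce^{-z^2/4}$. Total mass forces the leading constant to be $(2\pi)^{-1/2}$.

Finally, \eqref{eq:trace} is uniform on compact subsets of $\mathcal F^2$ and has continuous coefficients. The same therefore holds for each step above. \qed

\section{Appendix B}

This appendix proves Lemma \ref{lm:realize}. All functions in it are smooth, real and even.

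\subsection{Perturbations that preserve the profile}

On $\ell^2(\{0,1,\dots\})$, let $T(f)=(\hat f(i-j))$ and $H(f)=(\hat f(i+j+1))$. Write $[f]$ for the Hilbert--Schmidt norm of $H(f)$, so that
\[
[f]^2=\sum_{h>0}h\,\hat f(h)^2=\mathrm{const}\cdot\iint\frac{|f(\omega)-f(\omega')|^2}{|e^{i\omega}-e^{i\omega'}|^2}\,d\omega\,d\omega' .
\]

\begin{lemma}\label{lm:cont}
For $1\le a\le r$, suppose that $f_a^N\to f_a$ in $C^\infty$ as $N\to\infty$. Suppose that the functions $\phi_a^N$ are uniformly bounded, vanish on a fixed neighborhood of $0$, and tend to $0$ in $L^2$. Let $\w=(f_a)_a$ and $\w_N=(f_a^N+\phi_a^N)_a$. Then $e_{\w_N}\to e_\w$. If also $[\phi_a^N]\to0$ for each $a$, then $c_{\w_N}\to c_\w$.
\end{lemma}

\begin{proof}
By the symmetry $h\mapsto-h$, we may replace $R(h)$ in \eqref{eq:ce} by twice the largest partial sum. Counting paths on the half-line then gives
\begin{align*}
c_\w&=2\tr\big[T(f_1)\cdots T(f_r)-T(f_1\cdots f_r)\big],\\
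e_\w&=2\big\langle\one,\ T(f_1)\cdots T(f_r)\one-f_1(0)\cdots f_r(0)\one\big\rangle,
\end{align*}
where $\one$ is now the infinite constant sequence. The operators $T(f_a^N+\phi_a^N)$ are uniformly bounded and converge strongly to $T(f_a)$.

We have $T(f)\one=f(0)\one+\delta_f$, where $\delta_f(i)=-\sum_{h>i}\hat f(h)$. Applying this repeatedly, first on the right and then on the left, expresses $e_\w$ as a polynomial in the numbers
\[
f_a(0),\qquad\langle\one,\delta_{f_a}\rangle,\qquad\big\langle\delta_{f_a},\,T(f_{a+1})\cdots T(f_{a'-1})\,\delta_{f_{a'}}\big\rangle\quad(a<a').
\]
If $\phi$ vanishes on the fixed neighborhood of $0$, then $\phi=(1-\cos\omega)\gamma$ with $\|\gamma\|_{L^2}\le C\|\phi\|_{L^2}$, and $\delta_\phi(i)=\frac12(\hat\gamma(i)-\hat\gamma(i+1))$. Hence $\|\delta_\phi\|_{\ell^2}+|\langle\one,\delta_\phi\rangle|\le C\|\phi\|_{L^2}$. This proves the first assertion.

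For the second, the identity $T(fg)-T(f)T(g)=H(f)H(g)$ for even symbols (see \cite{Widom}) gives
\[
c_\w=-2\sum_{a=1}^{r-1}\tr\big[T(f_1)\cdots T(f_{a-1})\,H(f_a)\,H(f_{a+1}\cdots f_r)\big].
\]
The double integral for $[\,\cdot\,]$ shows that
\[
[f\phi]\le\|f\|_\infty[\phi]+C\|f'\|_\infty\|\phi\|_{L^2},\qquad[\phi\tilde\phi]\le\|\phi\|_\infty[\tilde\phi]+\|\tilde\phi\|_\infty[\phi].
\]
So both Hankel factors for $\w_N$ converge in Hilbert--Schmidt norm, and their product converges in trace norm. Together with strong convergence of the Toeplitz factors, this gives convergence of the traces.
\end{proof}

\subsection{Proof of Lemma \ref{lm:realize}}

We modify the pair three times, each time with an error of at most $\epsilon/3$ in the chosen entries. Lemma \ref{lm:cont} allows $f_a^N$ to vary, so by compactness its conclusions hold uniformly in $\tau$.

\emph{Step 1: reaching the points $\mathbf z_a$.} We use the classical fact that a point has zero capacity for the seminorm $[\,\cdot\,]$. Choose distinct $\omega_a\in(0,\pi)$. Let $\kappa$ be a compactly supported bump with $0\le\kappa\le1$ and $\kappa=1$ near $0$. For large $N$, the $h$-th Fourier coefficient of $\kappa(N(|\omega|-\omega_a))$ is $O(N^{-1}(1+|h|/N)^{-2})$. These functions are therefore bounded for $[\,\cdot\,]$ and tend weakly to $0$.

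By Mazur's lemma, they have finite convex combinations $\kappa_a$ with arbitrarily small $[\kappa_a]$ and arbitrarily small support. Each $\kappa_a$ takes values in $[0,1]$ and equals $1$ near $\pm\omega_a$. We take the supports to be disjoint and outside a fixed neighborhood of $0$. Replace the pair by
\[
\Big(1-\sum_a\kappa_a\Big)(f_\tau,g_\tau)+\sum_a\kappa_a\,\mathbf z_a .
\]
The new pair lies in $\mathcal F^2$ and equals $\mathbf z_a$ near $\pm\omega_a$. The values at $0$ are unchanged, and the $m_{ij}$ change as little as we wish. By Lemma \ref{lm:cont} and the product bounds in its proof, so do the $c_\w$ and $e_\w$. We fix the $\kappa_a$ and again call the pair $(f_\tau,g_\tau)$.

\emph{Step 2: adding an oscillation.} Choose functions $\gamma_a$ supported where $\kappa_a=1$, with $\int\gamma_a^2=1$. Put $\boldsymbol\phi=\sum_a\sqrt{t_a(\tau)}\,\gamma_a\bs_a$, a function with values in $\R^2$. For a large integer $N$, consider
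\[
(f_\tau,g_\tau)+\frac{2\cos N\omega}{\sqrt N}\,\boldsymbol\phi(\omega).
\]
The perturbation vanishes near $0$ and tends to $0$ uniformly. So the pair stays positive, and all entries of the profile other than the $c_\w$ converge to their old values.

Let $\w=(f_1,\dots,f_r)$, and let $\phi_i$ be the component of $\boldsymbol\phi$ that belongs to the letter $f_i$. The perturbation adds
\[
N^{-1/2}\big(\hat\phi_i(h-N)+\hat\phi_i(h+N)\big)
\]
to $\hat f_i(h)$. Expand $c_\w$ in \eqref{eq:ce} multilinearly, and separate the two shifts.
\begin{itemize}
\item A term whose shifts $\pm N$ do not sum to zero is $O(N^{-\infty})$, by the constraint $h_1+\dots+h_r=0$ and the rapid decay of Fourier coefficients.
\item A term with at least three perturbed factors is $O(N\cdot N^{-3/2})$.
\item In a term with one shift $+N$ at position $i$ and one shift $-N$ at position $i'$, we have $R(h)=N+O(|h'|)$, where $h'$ is $h$ with the shifts removed. This term tends to $-\int\phi_i\phi_{i'}\prod_{i''\ne i,i'}f_{i''}$.
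\end{itemize}
Let $P$ be the monomial in $(u,v)$ that corresponds to $\w$. Summing over ordered pairs $i\ne i'$, the change in $c_\w$ tends, uniformly in $\tau$, to
\[
-\int\boldsymbol\phi^\intercal\,\nabla^2P(f_\tau,g_\tau)\,\boldsymbol\phi
=-\sum_at_a(\tau)\,\bs_a^\intercal\nabla^2P(\mathbf z_a)\,\bs_a=\nu_\tau(P).
\]
We fix a sufficiently large $N$.

\emph{Step 3: passing to autoregressive densities.} The reciprocals of the resulting functions form a compact family in $\mathcal F$. Their Fourier partial sums of degree $p$ depend continuously on $\tau$ and converge to them in $C^\infty$ as $p\to\infty$, uniformly in $\tau$. For large $p$ these sums are positive, and we let $\tilde f_\tau$ and $\tilde g_\tau$ be their reciprocals. Continuity of the profile on $\mathcal F^2$ completes the proof. \qed

\end{document}
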